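\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[boxed]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\sthome}{\mathsf{home}}
\newcommand{\stline}{\mathsf{line}}

\begin{document}

\title{Limits of Robust In-Network Function Computation in Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For data forwarding, backpressure supports load $1-\epsilon$ with polynomially bounded queues however the topology varies, provided that the traffic is feasible over short windows. We show that in-network computation has no such algorithm in the queueing model of Banerjee, Gupta and Shakkottai, where rounds are not coded together and routing does not depend on the readings. We construct stationary processes of directed $N$-node topologies in which every slot offers a spanning aggregation tree. Nevertheless, every causal policy for parity or MAX has expected backlog $(\epsilon N)^{\Omega(1/\epsilon)}$ at load $1-\epsilon$, for small $\epsilon$ and $N\geq 100\epsilon^{-1}\ln(1/\epsilon)$, and $2^{\Omega(N)}$ at full load. On the same processes, backlog $O(N^2)$ suffices both for aggregation with knowledge of the future and for causal broadcast over the reversed links. We give a centralized algorithm that matches the exponential order at full load and has polynomial backlog at load $1/\lceil\log_2N\rceil$. Finally, for parity over a finite horizon with arbitrary coding across rounds, we show that the best competitive ratio of a causal code is $\Theta(N)$. Downloading all the readings already attains this ratio.
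\end{abstract}

\section{Introduction}
\label{sec:intro}

A sensor network that merges packets on their way to an aggregator can compute a parity or a maximum much faster than one that downloads every reading. Banerjee, Gupta and Shakkottai \cite{BGS} brought this gain into the queueing framework used for data networks. They showed that the maximum refresh rate of a Fully-Multiplexible (FMux) function is the min-mincut of the network, and that it is attained by packing aggregation trees. Their approach rests on a duality: reversing the links of an aggregation tree gives a broadcast tree.

One of the goals set out in \cite{BGS} is \emph{robustness}, meaning that an algorithm should keep working when the traffic and the topology change. For data networks this goal has been met in a strong form, with guarantees that involve neither stationarity nor a mixing time. We ask whether the gain from in-network computation can be made robust in the same sense. The relevant earlier work is as follows.

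\begin{itemize}
\item[$\bullet$] For point-to-point traffic, algorithms of the backpressure type \cite{TE} tolerate adversarial changes in the traffic and the links \cite{AL,AKOR,Neely}. If the traffic is feasible with slack $\epsilon$ over windows of $W$ slots, their queues are polynomial in $N$, $W$ and $1/\epsilon$. Liang and Modiano \cite{LM} control adversarial networks by tracking the decisions that would have been best in the previous window. Our algorithm uses that idea.

\item[$\bullet$] For broadcast and multicast, random linear coding \cite{Ho} is optimal on essentially every sequence of topologies, with no knowledge of the future \cite{HKM}. A single code can also serve all link-failure patterns that leave enough capacity \cite{KM}. Uncoded throughput-optimal broadcast algorithms for stationary networks are given in \cite{MTGR,SM}.

\item[$\bullet$] For a known acyclic network with one aggregator, linear codes compute parity at the min-mincut \cite{AFKZ}. With several aggregators the min-cut need not be achievable \cite{RD,TR}.

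\item[$\bullet$] Aggregation of a \emph{single} round in a dynamic graph is studied by Cornejo, Gilbert and Newport \cite{CGN}, who minimize the number of nodes left holding tokens, and by Bramas, Masuzawa and Tixeuil \cite{BMT}, who let each node transmit once. Both obtain strong negative results. Neither concerns throughput, where a policy may retransmit and may keep many partly aggregated rounds in stock against future topologies.
\end{itemize}

The duality between aggregation and broadcast reverses time as well as links. This is harmless in a fixed network. In a varying network it turns a policy that reacts to the past into one that needs the future. We show that this dependence on the future cannot be removed, and we measure its cost.

\subsection{Main Contributions}

\begin{itemize}
\item[$\bullet$] In the queueing model of \cite{BGS}, we prove that causal aggregation can need backlog $(\epsilon N)^{\Omega(1/\epsilon)}$ at load $1-\epsilon$, for small $\epsilon$ and large $N$, and $2^{\Omega(N)}$ at full load (Theorem~\ref{thm:lower}). This holds although each slot contains an aggregation tree, and although the policy may be centralized, be randomized, replicate packets and know the law of the topology. In particular, no policy in this model has a backlog guarantee of the form $g(\epsilon)\,\mathrm{poly}(N,W)$, for any function $g$. On the same instances, clairvoyant aggregation and causal broadcast need only $O(N^2)$.

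\item[$\bullet$] We give a centralized causal algorithm for all FMux functions and all directed topologies that are feasible over frames of $W$ slots (Theorem~\ref{thm:upper}). At full load its backlog is $2^{O(N)}W$, so the worst-case backlog at full load is $2^{\Theta(N)}$ when $W=1$. At load $1/\lceil\log N\rceil$ its backlog is $O(N^4W\log N)$.

\item[$\bullet$] For parity, we then allow arbitrary nonlinear and randomized coding across rounds, and count the rounds computed within a finite horizon. We show that the optimal competitive ratio of causal codes is $\Theta(N)$ (Theorem~\ref{thm:codes}). Thus, in the worst case, in-network computation improves on the competitive ratio of data download by only a constant factor. The converse adapts Csirmaz's lower bound for secret sharing \cite{Csirmaz}.
\end{itemize}

Notation: We write $[n]=\{1,\ldots,n\}$. Logarithms and entropies are in base $2$, and $\ln$ is the natural logarithm.

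\section{System Model and Function Classes}
\label{sec:model}

\noindent\textbf{Communication Graph:} There are $N\geq2$ nodes. One is the aggregator $a$, and the others are sensors. Time is slotted. In slot $t=1,2,\ldots$ the available links form a simple directed graph $G_t$. Each link of $G_t$ can carry one packet, which its receiver can use from slot $t+1$ on. An \emph{aggregation tree} is a spanning tree directed towards $a$.

\noindent\textbf{Traffic Model:} A \emph{round} consists of one reading at each sensor, and arrives at the start of a slot. Slots are grouped into frames of $W$ consecutive slots. Let $c_i(u,v)\leq W$ be the number of slots of frame $i$ in which $(u,v)$ is available. The min-mincut of frame $i$ is
\begin{equation*}
\delta_i=\min_{S\neq\emptyset,\ a\notin S}\ \sum_{u\in S,\,v\notin S}c_i(u,v)\ \leq\ NW .
\end{equation*}
Let $A_i$ be the number of rounds that arrive in frame $i$. The \emph{load} is at most $\rho$ if $A_i\leq\rho\,\delta_i$ for all $i$. In a fixed network, load $1$ is the maximum refresh rate of \cite{BGS}.

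\noindent\textbf{Computation Model:} The aggregator wants an FMux function of each round, such as parity or MAX. For such a function, packets of one round that summarize disjoint sets of readings can be merged into a single packet.

\noindent\textbf{Queueing Model:} As in \cite{BGS}, each packet belongs to one round, and the choice of transmissions does not depend on the readings. A \emph{policy} chooses, for each available link, the round whose packet it carries, if any. Nodes may keep copies and may send a round any number of times.

The reading of $u$ \emph{reaches} $v$ in slot $t$ if a chain of transmissions of its round leads from $u$ to $v$ in strictly increasing slots, the last of which is $t$. A round is \emph{complete} once all its readings have reached $a$. For parity and MAX this is necessary for the output to be correct on all inputs. The \emph{backlog} $B(t)$ is the number of rounds that have arrived but are incomplete at the end of slot $t$.

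A policy is \emph{causal} if its decisions in slot $t$ depend only on $G_1,\ldots,G_t$, the arrivals so far, and independent random bits. It is \emph{clairvoyant} if they may depend on the whole sequence of graphs.

\medskip
\textit{Example $1$:} Suppose that a mobile sensor $p$ is either attached to the start of a long line of sensors, or inserted in series near the end of the line. In the first position, $p$ hands its reading over before the round enters the line. In the second, it adds its reading as the round passes through. Since $p$ sends one packet per slot, at high load it cannot often do both for the same round. The choice is therefore made when the round enters the line, but it is tested only when the round reaches the far end. If $p$ has moved in between, the round must wait for it to move back. During this wait, a slower mobile sensor further along may move too.

\section{Backlog Near the Maximum Refresh Rate}
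\label{sec:lower}

We now show that the waits in Example~1 can be made to compound.

\begin{theorem}
\label{thm:lower}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $1/\epsilon\geq400$ is an integer, $N\geq100\epsilon^{-1}\ln(1/\epsilon)$, and $\beta=\frac12(\epsilon N/25)^{1/(200\epsilon)}$;
\item[(ii)] $\epsilon=0$, $N>12000$, and $\beta=2^{N/6000-2}$.
\end{enumerate}
Let one round arrive in every slot, except that in case (i) every $(1/\epsilon)$-th slot has no arrival. There is a stationary ergodic Markov chain $(G_t)$, all of whose states are aggregation trees on $N$ nodes, with the following properties.
\begin{enumerate}
\item[(a)] Every causal policy has $\sup_t\mathbb{E}[B(t)]\geq\beta$.
\item[(b)] Some clairvoyant policy has $B(t)\leq3N^2$ for all $t$, on every sample path.
\item[(c)] If all links are reversed, a causal uncoded policy broadcasts one packet per slot from $a$, with at most $N^2$ packets not yet received by all nodes at any time.
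\end{enumerate}
\end{theorem}

Each $G_t$ is an aggregation tree, so $\delta_i\geq W$ for every frame length. The load is therefore at most $1-\epsilon$ with $W=1/\epsilon$ in case (i), and at most $1$ with $W=1$ in case (ii). We prove (a) here. Parts (b) and (c) are proved in Appendix~A.

\subsection{The network}

Fix integers $s\geq1$ and $r\geq2$. Put $m=1000r$ and $n=(s+1)m$, and assume that $2n+1\leq N$. There are fixed nodes $b_0,b_1,\ldots,b_n=a$ and mobile sensors $p_1,\ldots,p_n$. Any remaining sensor has a permanent link to $a$ and no other link.

In slot $t$, sensor $p_j$ has a state $\sigma_j(t)\in\{\sthome,\stline\}$, which determines the two links of \emph{level} $j$:
\begin{align*}
\sthome:&\quad (b_{j-1},b_j)\ \text{ and }\ (p_j,b_0),\\
\stline:&\quad (b_{j-1},p_j)\ \text{ and }\ (p_j,b_j).
\end{align*}
Every choice of states gives an aggregation tree.

For $g=0,\ldots,s$, \emph{group} $g$ consists of the levels $gm+1,\ldots,(g+1)m$. Put $P_0=1$ and $P_g=r^{g-1}$ for $g\geq1$. The processes $\sigma_j$ are independent and start from the uniform distribution. In each slot, the state of a sensor in group $g$ is redrawn uniformly with probability $1/P_g$, and is otherwise unchanged.

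\subsection{The delay of a single round}

Fix a causal policy and one round. For $j\in[n]$, let $T_j$ be the first slot in which the reading of $b_0$ reaches $b_j$, with $T_j=\infty$ if there is none. A walk from $b_0$ can reach $b_j$ only after visiting $b_{j-1}$, so the finite $T_j$ increase strictly with $j$.

If $T_m<\infty$, define the \emph{commitment} $\kappa_j$ to be $\sthome$ if $p_j$ has sent a packet of the round to $b_0$ by the end of slot $T_m$, and $\stline$ otherwise.

A \emph{crossing} of level $j$ is a transmission from $b_{j-1}$ or $p_j$ to $b_j$. By the time the round is complete, each $p_j$ has transmitted it at least once, and it has crossed each level at least once. Call level $j$ \emph{tight} if both of these counts, taken up to completion, equal one. A complete round is \emph{cheap} if fewer than $m/14$ of the $n$ levels fail to be tight, and \emph{expensive} otherwise.

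\begin{lemma}
\label{lem:match}
In a cheap round, $\sigma_j(T_j)=\kappa_j$ for every tight level $j>m$.
\end{lemma}

\begin{proof}
The only crossing of level $j$ takes place in slot $T_j$. If $\kappa_j=\sthome$, the only packet sent by $p_j$ went to $b_0$. The crossing therefore used $(b_{j-1},b_j)$, and $\sigma_j(T_j)=\sthome$.

Now let $\kappa_j=\stline$, and suppose that the only packet sent by $p_j$ went to $b_0$. It was then sent after slot $T_m$. To reach $a$, the reading of $p_j$ must afterwards cross the levels $1,\ldots,m$. All of these had already been crossed by slot $T_m$, so none of them is tight. This is impossible in a cheap round. Hence $p_j$ sent its packet to $b_j$. That transmission is the only crossing of level $j$, so $\sigma_j(T_j)=\stline$.
\end{proof}

We next show that the commitments can rarely be met quickly. Suppose that $T_m<\infty$. For $g\in[s]$ and $k\in[r-1]$, consider the block of slots
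\begin{equation*}
I_{g,k}=\{T_m+kP_g,\ \ldots,\ T_m+(k+1)P_g-1\}.
\end{equation*}
A level $j$ of group $g$ is \emph{closed} in block $k$ if $\sigma_j(t)\neq\kappa_j$ for all $t\in I_{g,k}$. Group $g$ is \emph{lucky} if its levels can be assigned blocks $k_j\in[r-1]$, nondecreasing in $j$, so that fewer than $m/14$ levels are closed in their assigned blocks. The round is \emph{unlucky} if $T_m=\infty$, or if none of the groups $1,\ldots,s$ is lucky.

\begin{lemma}
\label{lem:luck}
Each round is unlucky with probability at least $\pi=(1-e^{-9r})^s$.
\end{lemma}

\begin{proof}
Condition on the policy's random bits and on the history up to the stopping time $T_m<\infty$. The commitments are then fixed, and the chains $\sigma_j$ continue independently.

Consider a level $j$ of group $g$ and a block $k$. Its state is redrawn in at least one of the slots $T_m+1,\ldots,T_m+kP_g$ with probability at least $1-1/e$. So it differs from $\kappa_j$ in the first slot of the block with probability at least $(1-1/e)/2$. The state changes with probability $1/(2P_g)$ per slot, so it then stays unchanged throughout the block with probability at least $1/2$. Thus level $j$ is closed in block $k$ with probability at least $(1-1/e)/4>1/7$.

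For a fixed assignment $(k_j)$, these events are independent across the $m$ levels. By the Chernoff bound, fewer than $m/14$ of them occur with probability at most $e^{-m/56}\leq e^{-17r}$. The number of nondecreasing assignments is at most
\begin{equation*}
\binom{m+r}{r}\leq(1001e)^r\leq e^{8r}.
\end{equation*}
Hence each group is lucky with probability at most $e^{-9r}$. Different groups involve disjoint sets of chains, so they are conditionally independent.
\end{proof}

\begin{lemma}
\label{lem:delay}
A round that is both cheap and unlucky satisfies $T_n\geq T_m+r^s$.
\end{lemma}

\begin{proof}
We show by induction on $g\in[s]$ that $T_{(g+1)m}\geq T_m+rP_g$. Every level $j$ of group $g$ has $T_j\geq T_m+P_g$. For $g=1$ this holds because $P_1=1$, and for $g>1$ it follows from the induction hypothesis.

Suppose that $T_{(g+1)m}<T_m+rP_g$. Then each of these times $T_j$ lies in a block $I_{g,k_j}$, and the $k_j$ are nondecreasing. The group is not lucky, so at least $m/14$ of its levels have $\sigma_j(T_j)\neq\kappa_j$. By Lemma~\ref{lem:match} these levels are not tight, which contradicts cheapness.
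\end{proof}

\subsection{From delay to backlog}

A policy can escape the delay of Lemma~\ref{lem:delay} by making a round expensive. The slack $\epsilon$ limits how often it can do so.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\bar B=\sup_t\mathbb{E}[B(t)]$, which we may assume finite. Fix a horizon $H$. Let $R\geq(1-\epsilon)H$ be the number of rounds that arrive by slot $H$. Of these, $R-B(H)$ are complete by then. Let $E$ be the number of these complete rounds that are expensive.

In one slot, each $p_j$ transmits at most once and each level is crossed at most once. Adding these $2n$ constraints over $H$ slots gives
\begin{equation*}
2n\,(R-B(H))+\frac{m}{14}\,E\leq2nH.
\end{equation*}
Since $n=(s+1)m$, it follows that $E\leq28(s+1)(\epsilon H+B(H))$.

By Lemma~\ref{lem:luck}, the expected number of unlucky rounds among the $R$ arrivals is at least $\pi R$. Each of them is incomplete at slot $H$, or expensive, or cheap. By Lemma~\ref{lem:delay}, each cheap one is counted in the backlog for at least $r^s$ slots. Therefore
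\begin{equation*}
H\bar B\ \geq\ \sum_{t\leq H}\mathbb{E}[B(t)]\ \geq\ r^s\Big(\pi(1-\epsilon)H-\bar B-28(s+1)(\epsilon H+\bar B)\Big).
\end{equation*}
Dividing by $H$ and letting $H\to\infty$, we obtain
\begin{equation}
\label{eq:master}
\bar B\ \geq\ r^s\big(\pi(1-\epsilon)-28(s+1)\epsilon\big).
\end{equation}

In case (i), take
\begin{equation*}
s+1=\left\lfloor\frac{1}{100\epsilon}\right\rfloor,\qquad r=\left\lfloor\frac{N-1}{2000(s+1)}\right\rfloor .
\end{equation*}
Then $2n+1\leq N$ and $s\geq1/(200\epsilon)$. Since $\epsilon N\geq100\ln400$, we also have $r\geq\epsilon N/25\geq4\ln(1/\epsilon)$. Hence $\pi\geq1-se^{-9r}\geq0.99$, while $28(s+1)\epsilon\leq0.28$. So \eqref{eq:master} gives $\bar B\geq r^s/2\geq\beta$.

In case (ii), take $r=3$ and $s+1=\lfloor(N-1)/6000\rfloor$. Then $2n+1\leq N$ and $s\geq N/6000-2$, and \eqref{eq:master} gives $\bar B\geq(3(1-e^{-27}))^s\geq2^s\geq\beta$.
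\end{proof}

\section{Routing by Replay of Tree Packings}
\label{sec:upper}

We now give a causal algorithm for arbitrary topologies and arrivals. It relies on the following classical result.

\begin{theorem}[Edmonds \cite{Edmonds}]
\label{thm:edmonds}
If every nonempty set of sensors has at least $\delta$ outgoing links in a directed multigraph, then the multigraph contains $\delta$ link-disjoint aggregation trees.
\end{theorem}

At the end of frame $i$ we can therefore find $\delta_i$ trees that together use each link $e$ at most $c_i(e)$ times. These trees are only known once the frame is over. As in \cite{LM}, we owe the corresponding transmissions to the future, and make each one when its link next appears. The links may reappear in any order, so an owed transmission is attached to a \emph{type} of packet and not to a particular round.

\subsection{Replaying a frame}

Consider \emph{items}, each of which has one of $Y$ types. A \emph{task} $(e,y,y')$ uses one transmission on link $e$ to turn an item of type $y$ into one of type $y'$. A final task removes the item instead. A \emph{job} consists of a new item of some type $y_0$ and a sequence of tasks $(e_1,y_0,y_1),(e_2,y_1,y_2),\ldots$ that ends with a final task.

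When a job is released, its item enters the system and all its tasks join the queues of their links. Whenever a link is available, it serves its oldest task. The task is applied to any item of the right type. If there is none, the task is discarded.

\begin{lemma}
\label{lem:replay}
Suppose that jobs are released only at the ends of frames, and that those released after frame $i$ have at most $c_i(e)$ tasks on each link $e$. Then at the end of every slot, and after every release, there are at most $2N^2WY$ items.
\end{lemma}

\begin{proof}
Let $q_i$ be the number of tasks waiting at link $e$ just after the $i$-th release. Then
\begin{equation*}
q_i\leq\max(q_{i-1}-c_i(e),0)+c_i(e)=\max(q_{i-1},c_i(e)).
\end{equation*}
So $q_i\leq W$, and at most $Q=N^2W$ tasks are unfinished at any time.

Break a slot into steps. First the tasks being served take their items, one after another. Then they return the items with their new types. A discarded task goes through both steps without an item. For a type $y$, let $n_y$ be the number of items of that type. Let $d_y$ be the number of released tasks that have yet to take type $y$, minus the number that have yet to return type $y$. Then $|d_y|\leq Q$.

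Releasing a job changes $n_y$ and $d_y$ by the same amount. So does taking or returning an actual item. An empty return decreases $n_y-d_y$. Thus $n_y-d_y$, which starts at zero, increases only when a task finds no item of type $y$. Just after such a step, $n_y-d_y=-d_y\leq Q$. Hence $n_y\leq d_y+Q\leq2Q$ at all times.
\end{proof}

For data forwarding, a packet's location and destination can serve as its type. Lemma~\ref{lem:replay} then gives polynomial backlog whenever each frame's packets can be routed within that frame's capacities. The difficulty in aggregation is that a partly merged round can occupy any subset of the sensors.

\subsection{The general algorithm}

We limit the number of types by aggregating each round in phases. Fix an integer $k$ with $2\leq k\leq N$. An item is a collection of packets of one round, held at a set $S$ of fewer than $k$ sensors, that are to be merged and brought to a node $d\notin S$. Its type is $(S,d)$. The number of types is at most
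\begin{equation*}
Y=\min(N^k,\,N2^N).
\end{equation*}
Until they arrive at $d$, the packets of an item are merged only with each other. An incomplete round is \emph{ready} if it has no item in the system.

Given an aggregation tree and a ready round whose packets are held by the set $F$ of sensors, we define a \emph{phase} as follows. Working from the leaves towards $a$, set
\begin{equation*}
w(v)=\mathbf{1}\{v\in F\}+\sum_{u\text{ a forwarding child of }v}w(u).
\end{equation*}
A sensor $v$ is \emph{forwarding} if $1\leq w(v)<k$, and \emph{collecting} if $w(v)\geq k$. The aggregator is also collecting.

The forwarding sensors form disjoint subtrees. Each has a root $u$ whose parent $d$ is collecting, and contains exactly $w(u)<k$ members of $F$. For each subtree we create one job. Its item consists of the packets in the subtree, with destination $d$. Its tasks use the outgoing tree links of the subtree's nodes, children before parents. Each task moves one packet and merges it with the item's packet at the receiver, if there is one. The last task delivers the merged packet to $d$.

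A phase uses each tree link at most once. It creates at least one job, because a lowest member of $F$ is forwarding. Its items may be moved by the tasks of other jobs, but their destinations never change. Once they have all left the system, the round is held only by collecting nodes, and at most $|F|/k$ of these are sensors. A round is therefore complete after at most
\begin{equation*}
h=\lceil\log_kN\rceil
\end{equation*}
phases, with each reading included exactly once.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
\KwIn{The link counts $c_i$ of the frame that has just ended, and the ready rounds.}
\KwOut{New tasks for the link queues.}
\KwSty{Step 1:} Pack $\delta_i$ aggregation trees into the capacities $c_i$.\\
\KwSty{Step 2:} Assign the trees to distinct ready rounds until the trees or the rounds run out.\\
\KwSty{Step 3:} For each assigned round, release the jobs of one phase on its tree.
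\caption{Replay of tree packings, run at the end of each frame.}
\label{algo:replay}
\end{algorithm}
\medskip

\begin{theorem}
\label{thm:upper}
For every FMux function, and every sequence of topologies and arrivals with load at most $1/h$, Algorithm~\ref{algo:replay} satisfies
\begin{equation*}
B(t)\leq(2h+3)\,N^2W\min(N^k,N2^N)\qquad\text{for all }t.
\end{equation*}
In particular, $k=N$ gives backlog at most $5N^32^NW$ at load $1$, and $k=2$ gives backlog $O(N^4W\log N)$ at load $1/\lceil\log N\rceil$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:replay} applies, so at most $M=2N^2WY$ incomplete rounds fail to be ready. Give each incomplete round a weight equal to $h$ minus the number of phases it has started. Weights are nonnegative, and a ready round has weight at least $1$. Let $\Phi_i$ be the total weight just after the $i$-th release, with $\Phi_0=0$.

If all $\delta_i$ trees are assigned, then $\Phi_i\leq\Phi_{i-1}+hA_i-\delta_i\leq\Phi_{i-1}$. Otherwise no round is ready after the release, and $\Phi_i\leq hM$. By induction, $\Phi_i\leq hM$ for all $i$. The backlog after a release is therefore at most $(h+1)M$. At most $NW$ further rounds arrive before the next release.
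\end{proof}

\section{Coding Across Rounds over a Finite Horizon}
\label{sec:codes}

Algorithm~\ref{algo:replay} pays for its ignorance of the future with a backlog that may be worth many frames. We now ask what can be done when there is only one frame, of any length. In exchange, we drop all restrictions on coding.

Each sensor starts with $K$ independent uniform bits, one per round. In each of $T$ slots, every available link carries one bit. In a \emph{causal code}, a bit sent in slot $t$ is an arbitrary function of the sender's readings, the bits it received earlier, shared randomness, and $G_1,\ldots,G_t$. In a \emph{clairvoyant code}, it may depend on all of $\mathbf{G}=(G_1,\ldots,G_T)$. A code \emph{computes $K$ rounds} on $\mathbf{G}$ if the aggregator outputs all $K$ parities correctly with probability at least $2/3$. Let $K^*(\mathbf{G})$ be the largest number of rounds that a clairvoyant code computes.

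\begin{theorem}
\label{thm:codes}
\begin{enumerate}
\item[(a)] For all $N$, $T$ and $K$, there is a causal code that delivers all the readings to $a$, and hence computes $K$ rounds, on every $\mathbf{G}$ with
\begin{equation*}
K^*(\mathbf{G})\geq(N-1)K+N\log(T+2)+2 .
\end{equation*}
\item[(b)] For all sufficiently large $N$, and for arbitrarily large $K_0$, there is a family of fewer than $N$ sequences of a common length $T\leq4K_0$, each with $K^*(\mathbf{G})\geq K_0$, such that every causal code that computes $K$ rounds on each of them has
\begin{equation*}
K\leq50K_0/N+6 .
\end{equation*}
\item[(c)] Statement (b) holds with the bound $K\leq13K_0(\log N)/N+6$ for a family in which the $K_0$ rounds can be computed clairvoyantly along a single aggregation tree.
\end{enumerate}
\end{theorem}

Parts (a) and (b) determine the competitive ratio as $\Theta(N)$, up to an additive term that is logarithmic in the horizon. Part (a) is the standard analysis of random linear coding \cite{Ho,ADT}, which we include for completeness.

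\begin{proof}[Proof of (a)]
A \emph{cut} assigns a time $\theta_v\in\{0,\ldots,T,\infty\}$ to each node, with $\theta_a=\infty$ and $\theta_u=0$ for some sensor $u$. Its capacity is the number of triples $(t,v,v')$ with $(v,v')\in G_t$ and $\theta_v<t<\theta_{v'}$. Given the shared randomness and the readings of all sensors other than $u$, the bits sent on these triples determine the output. A code for $K^*$ rounds therefore succeeds with probability at most $2^{\text{capacity}-K^*}$. So every cut has capacity at least $K^*(\mathbf{G})$.

Let each link carry an independent, uniformly random binary linear combination of the bits held by its sender. Fix a nonzero input. Let $\theta_v$ be the first slot at whose end $v$ holds a nonzero bit, with $\theta_v=0$ if its own readings are nonzero. If $a$ receives only zeros, then $\theta$ is a cut and all bits sent across it are zero. Each such bit is uniform given the past, so a given cut arises with probability at most $2^{-K^*}$. There are at most $(T+2)^N$ cuts and $2^{(N-1)K}$ inputs. Hence the linear map from the readings to the bits received at $a$ is injective with probability at least $3/4$.
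\end{proof}

For the converse, note that messages which do not depend on some sensor reveal nothing about the parity. A causal code thus behaves like a secret-sharing scheme, in which the future topology selects the authorized set. The nested structure below is modelled on Csirmaz's access structure \cite{Csirmaz}.

\begin{lemma}
\label{lem:sharing}
Let $\mathcal{A}_1,\ldots,\mathcal{A}_q\subseteq[\ell]$ satisfy $|\mathcal{A}_i\setminus\mathcal{A}_j|\geq R\geq1$ whenever $i<j$. Suppose that $q\geq2$, $N\geq q+2\ell+1$ and $2^D\geq\ell$, and put $K_0=RD$. There are $q$ sequences of length $2K_0+2D$, each with $K^*(\mathbf{G})\geq K_0$, such that every causal code that computes $K$ rounds on each of them has
\begin{equation*}
K\leq\frac{3\ell D}{q-1}+6 .
\end{equation*}
If $R=1$, one aggregation tree per sequence suffices for the $K_0$ rounds.
\end{lemma}

\begin{proof}
Among the sensors, choose sources $v_1,\ldots,v_q$ and, for each $u\in[\ell]$, a relay $u$ and a store $u'$. Sequence $i\in[q]$ has four stages. Only the last depends on $i$.
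\begin{enumerate}
\item For $K_0$ slots, every sensor other than the sources is linked to $a$.
\item For $D$ slots, each source $v_j$ is linked to the relays $u\notin\mathcal{A}_j$.
\item For $D$ slots, each relay $u$ is linked to its store $u'$.
\item For $K_0$ slots, the sources $v_1,\ldots,v_i$ and the stores $u'$ with $u\in\mathcal{A}_i$ are linked to $a$.
\end{enumerate}
Let $x_j$ be the vector of readings of $v_j$, and put $Z_i=\sum_{j>i}x_j$, with addition modulo $2$.

\emph{The clairvoyant code.} Stages 1 and 4 deliver all the readings except the $x_j$ with $j>i$, so it remains to deliver $Z_i$. Regard $x_j$ as a vector in $\mathbb{F}^R$, where $\mathbb{F}$ is the field with $2^D$ elements. Choose distinct $\alpha_u\in\mathbb{F}$, and put $y_u=(1,\alpha_u,\ldots,\alpha_u^{R-1})$. Any $R$ of these vectors form a basis. Each source $v_j$ with $j>i$ writes
\begin{equation*}
x_j=\sum_{u\in\mathcal{A}_i\setminus\mathcal{A}_j}\gamma_{j,u}\,y_u
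\end{equation*}
and sends $\gamma_{j,u}$ to relay $u$. The relay adds the coefficients it receives, and passes their sum $\gamma_u$ through its store to $a$. Then $Z_i=\sum_{u\in\mathcal{A}_i}\gamma_uy_u$.

If $R=1$, each such source sends its readings uncoded to one relay. Letting the relays in $\mathcal{A}_i$ and their stores add in their own readings, instead of using stage 1, gives a single aggregation tree.

\emph{Causal codes.} Let $V$ consist of the shared randomness and the readings of all sensors other than the sources. Let $M_u$ be the $D$ bits that relay $u$ sends in stage 3. By causality, $M_u$ is the same random variable in all $q$ sequences. It is a function of $V$ and of those $x_j$ with $u\notin\mathcal{A}_j$. Write $M=(M_u)_{u\in[\ell]}$ and $M^i=(M_u)_{u\in\mathcal{A}_i}$.

In sequence $i$, the output is a function of $V$, $x_1,\ldots,x_i$ and $M^i$. Given these variables, the parities determine $Z_i$. By Fano's inequality,
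\begin{equation*}
H(Z_i\mid V,x_1,\ldots,x_i,M^i)\leq1+K/3 .
\end{equation*}
Neither $Z_i$ nor $M^i$ involves $x_i$, which is independent of $V$ and of the other sources. We may therefore remove $x_i$ from the conditioning. Enlarging $M^i$ to $M$ then gives
\begin{equation*}
H(Z_i\mid V,x_1,\ldots,x_{i-1},M)\leq1+K/3\qquad\text{for all }i\in[q].
\end{equation*}
For $i\geq2$ we have $x_i=Z_{i-1}+Z_i$. Applying the last bound to $i-1$ and to $i$,
\begin{equation*}
H(x_i\mid V,x_1,\ldots,x_{i-1},M)\leq2+2K/3 .
\end{equation*}
Finally, by the chain rule,
\begin{equation*}
\ell D\ \geq\ H(M\mid V)\ \geq\ \sum_{i=2}^{q}I(x_i;M\mid V,x_1,\ldots,x_{i-1})\ \geq\ (q-1)\left(\frac K3-2\right).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codes}(b) and (c)]
For (b), take $\ell=8\lfloor N/32\rfloor$, $R=\ell/8$ and $q=N-1-2\ell\geq N/2-1$. Choose the sets $\mathcal{A}_i$ independently and uniformly at random. For $i\neq j$, the size of $\mathcal{A}_i\setminus\mathcal{A}_j$ is binomial with mean $\ell/4$, so it is below $R$ with probability at most $e^{-\ell/32}$. For large $N$ we have $q^2e^{-\ell/32}<1$, and a suitable family exists. For every large $D$, Lemma~\ref{lem:sharing} gives $K\leq24K_0/(q-1)+6\leq50K_0/N+6$.

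For (c), take $\ell=\lfloor\log N\rfloor-1$ and $R=1$. List the $q=2^\ell-1$ nonempty subsets of $[\ell]$ in order of nonincreasing size. No set is contained in a later one. For large $N$ we have $q+2\ell+1\leq N$ and $q-1\geq N/4-2$. Lemma~\ref{lem:sharing} then gives $K\leq13K_0(\log N)/N+6$.
\end{proof}

\section{Discussion and Conclusions}

In a fixed network, aggregation and broadcast are the same tree-packing problem. In a varying directed network they separate. A broadcast can serve a node that it has missed afterwards, whereas aggregation would have had to serve that node beforehand. In the queueing model, this makes the backlog near capacity superpolynomial in $N$ and $1/\epsilon$, and exponential in $N$ at capacity. Over a finite horizon it costs a factor $\Theta(N)$ for parity, whatever code is used. When the topology is feasible over frames of bounded length, giving up a factor $\lceil\log N\rceil$ in the refresh rate restores polynomial backlog.

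The chain in Theorem~\ref{thm:lower} mixes slowly, so the theorem is consistent with bounds that depend on a mixing time. It shows that such a dependence, which can be avoided for data forwarding, cannot be avoided for aggregation.

Several questions remain open. For fixed $\epsilon$, our bounds on the backlog are $N^{\Omega(1/\epsilon)}$ and $2^{O(N)}$, and we do not know whether some constant load admits polynomial backlog. Theorem~\ref{thm:lower} does not cover coding across rounds, and causal linear codes might compute parity at full load with polynomial backlog. Theorem~\ref{thm:codes} uses the group structure of parity, and we have not determined the corresponding ratio for MAX. Finally, Algorithm~\ref{algo:replay} is centralized, and a distributed version would be useful.

\section*{Appendix A\\Clairvoyant Aggregation and Causal Broadcast: Detailed Proofs}

We use the network of Section~\ref{sec:lower}. By inserting fictitious rounds, we may assume that one round arrives in every slot. The sensors outside the line exchange their packets directly with $a$, and we ignore them.

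\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We first define a flow of \emph{tokens}, and then attach rounds to them. Initially each of $b_1,\ldots,b_{n-1},p_1,\ldots,p_n$ holds one unnumbered token. In slot $t$, node $b_0$ creates token $t$ and sends it on its outgoing link. Each of $b_1,\ldots,b_{n-1}$, and each $p_j$ in state $\stline$, sends the token it holds and receives another. Exactly $2n-1$ tokens are thus under way at the end of each slot. The sample path determines all their trajectories.

A token \emph{skips} $p_j$ if it uses the link $(b_{j-1},b_j)$. Exactly one token does so in each slot in which $p_j$ is at $\sthome$. Let $k_1<k_2<\cdots$ be the numbered tokens that ever skip $p_j$. If $p_j$ has been at $\sthome$ in $i$ of the first $t$ slots, then
\begin{equation}
\label{eq:skip}
i-(2n-1)\ \leq\ |\{l:k_l\leq t\}|\ \leq\ i+(2n-1).
\end{equation}
The lower bound allows for the unnumbered tokens, and the upper bound for the tokens still under way.

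In its $i$-th slot at $\sthome$, sensor $p_j$ sends to $b_0$ its reading for token $k_{i+N}$, if that token exists. By the upper bound in \eqref{eq:skip}, the token has not yet been created, so the reading arrives in time to be merged into it. By the lower bound, at most $2N$ readings of $p_j$ are waiting at $b_0$ at any time. Every node that a token visits adds its own reading. Hence a numbered token that reaches $a$ carries all the readings, unless it is one of $k_1,\ldots,k_N$ for some $j$. We leave these at most $nN$ exceptional tokens empty.

Call a numbered token \emph{opened} once it has been created or a reading has been sent for it. By the end of slot $t$, at least $t$ and at most $t+2nN\leq t+N^2$ tokens are opened. Order the non-exceptional tokens by opening time, leave the first $N^2$ empty, and attach rounds $1,2,\ldots$ to the rest. At most $t$ rounds are attached by slot $t$, so each round has arrived when it is needed.

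At the end of a slot, at most $N^2+nN$ rounds are not yet attached, at most $N^2$ are attached to tokens not yet created, and fewer than $2n$ are under way. The total is at most $3N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Run the token flow in the opposite direction, with $a$ creating one packet per slot and every node keeping a copy of each packet it receives. Whenever $p_j$ is at $\sthome$, node $b_0$ sends it one packet that skipped it and that it still lacks, if $b_0$ has one. This policy is causal.

Let $u_j$ be the number of packets that skipped $p_j$ and that it still lacks. This number changes only when $p_j$ is at $\sthome$. In such a slot at most one more packet skips $p_j$, so $u_j$ can increase only if $b_0$ has none of the $u_j$ packets. In that case all of them are under way, and $u_j\leq2n-1$. Hence $u_j\leq2n$ at all times.

A packet that some node still lacks is either under way or counted in some $u_j$. There are at most $2n+2n^2\leq N^2$ such packets.
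\end{proof}

\end{document}
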